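# Imposing symmetry on completely orthogonal approximations to real symmetric tensors costs a worst-case factor of order min(r, d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mickelin and Karaman showed by examples that a symmetric tensor may have no symmetric optimal orthogonal approximation. We determine how much can be lost by imposing symmetry, measuring an approximation $Y$ of $T$ by its gain $\|T\|^2-\|T-Y\|^2$. All tensors are real and of order $d\ge3$. For completely orthogonal approximations of rank at most $r$, the worst ratio between the best gain and the best symmetric gain, over all dimensions, lies between two absolute multiples of $\min(r,d)$. For the other three usual notions of orthogonality, it is of order $r$ when $r\le(d+1)/2$. For partial orthogonality with at least one unconstrained mode, it grows linearly in $r$ for each fixed $d$. Finally, for every $d\ge3$, $r\ge2$ and dimension $n\ge r+2$, a nonempty open set of symmetric tensors has no symmetric optimal approximation under any of the four notions.

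## 1. Introduction

Let $T$ be a real symmetric tensor of order $d$ on $\mathbb R^n$. An orthogonal low-rank approximation of $T$ is a tensor
$$Y=\sum_{k=1}^r\sigma_k\,u_{k1}\otimes\cdots\otimes u_{kd}$$
whose terms are mutually orthogonal in one of the four senses recalled in Section 2. An optimal $Y$ always exists, and it is natural to ask that it share the symmetry of $T$.

For $d=2$ this requirement costs nothing, by the spectral theorem. The same holds for $r=1$, by a theorem of Banach [1]. Mickelin and Karaman [7] proved that it can have a positive cost under each of the four notions. Their examples do not say how large the cost can be. Banach's theorem shows that symmetry reduces the gain $\|T\|^2-\|T-Y\|^2$ by a factor of at most $r$, since one may keep a single term. This article studies when that bound has the right order, and finds the right order for complete orthogonality at every $r$ and $d$.

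### 1.1. Related work

The notions of orthogonality go back to Kolda [4], and the formulation as a maximization problem is in Chen and Saad [3]. Li, Usevich and Comon [5] compared symmetric and unrestricted approximate diagonalization for $d=3$. They proved that the two agree for $n=2$ and gave an example in which they differ.

The counterexamples of Mickelin and Karaman [7] have $(d,r,n)=(3,3,3)$ for complete orthogonality, $(3,3,2)$ for strong orthogonality, and $(4,2,2)$ for plain, strong and partial orthogonality. They also proved that completely orthogonal optimizers can be chosen symmetric when $n=2$, and they described the symmetric tensors that have a partially orthogonal decomposition. We use that description. We know of no earlier determination of the order of the loss.

Carando and Rodríguez [2] proved that a nonzero real symmetric multilinear form can attain its norm at given unit vectors exactly when they are coplanar. Proposition 4.5 is a quantitative estimate of the same kind. The planar forms $\operatorname{Im}(\zeta_1\cdots\zeta_d)$ used in [2] are the starting point of Theorem 4.11. Proposition 4.2(b) is related to the splitting theorem of Lovitz and Petrov [6], and its proof uses the stabilizer argument familiar from products of linear codes [8].

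### 1.2. Contributions

Call the *price of symmetry* the supremum, over all dimensions and all nonzero real symmetric $T$ of order $d\ge3$, of the best gain divided by the best symmetric gain.

Our main result, Theorem 4.9, is that the price for complete orthogonality lies between $c\min(r,d)$ and $C\min(r,d)$, with absolute constants $c,C>0$. Thus the loss found in [5, 7] can be arbitrarily large. For a fixed order, however, it is bounded independently of rank and dimension.

Theorem 4.10 treats the other three notions. Their price is of order $r$ when $r\le(d+1)/2$. For plain orthogonality and fixed $r$, it tends to exactly $r$ as $d\to\infty$. If a single mode is released from complete orthogonality, the price is unbounded in $r$ already for $d=3$.

Theorem 4.11 extends the nonexistence results of [7] to every $d\ge3$ and $r\ge2$, in each dimension $n\ge r+2$. One open set of tensors serves for all four notions. No proof relies on numerical computation.

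Section 2 fixes notation, and Section 3 contains two auxiliary lemmas. Section 4 develops the structural and analytic tools and then proves the three theorems.

## 2. Notation and definitions

All spaces are real, Euclidean and finite-dimensional, and $d\ge3$. The letters $c,C$ denote positive absolute constants, which may change from line to line. We write $|v|$ for the norm of a vector, $\|T\|$ for the Frobenius norm, and $|u\wedge v|^2=|u|^2|v|^2-\langle u,v\rangle^2$.

A tensor is identified with its multilinear form, and $T|_W$ is its restriction to a subspace $W$. The symmetric tensors of order $d$ on $V$ form the space $S^d(V)$. For $T\in S^d(V)$, put
$$p_T(y)=T(y,\dots,y),\qquad \|T\|_\sigma=\max_{|v_j|\le1}|T(v_1,\dots,v_d)|.$$

Two tensors $u_1\otimes\cdots\otimes u_d$ and $v_1\otimes\cdots\otimes v_d$ with unit factors are

- *orthogonal* if $u_j\perp v_j$ for some $j$;
- *strongly orthogonal* if, in addition, $u_j\perp v_j$ or $u_j=\pm v_j$ for each $j$;
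- *$P$-partially orthogonal*, for nonempty $P\subseteq\{1,\dots,d\}$, if $u_j\perp v_j$ for all $j\in P$;
- *completely orthogonal* if $u_j\perp v_j$ for all $j$.

As in [7], the linear combinations of at most $r$ tensors that are pairwise orthogonal in these senses form the sets $\mathcal{ON}_r$, $\mathcal{SON}_r$, $\mathcal{PCON}_{r,P}$ and $\mathcal{CON}_r$. The symbol $\mathcal A_r$ stands for any of them. Let $\mathcal D_r$ be the set of sums $\sum_k\sigma_kv_k^{\otimes d}$ over at most $r$ orthonormal vectors. All these sets are closed, and
$$\mathcal D_r\subseteq\mathcal{CON}_r\subseteq\mathcal A_r\subseteq\mathcal{ON}_r .$$

The *gain* of a set $\mathcal A$ is $g(T,\mathcal A)=\|T\|^2-\operatorname{dist}(T,\mathcal A)^2$. Optimizing the coefficients $\sigma_k$ gives
$$g(T,\mathcal A_r)=\max\sum_kT(u_{k1},\dots,u_{kd})^2,$$
where the maximum runs over admissible families of at most $r$ terms with unit factors. This is the square of the norm $\|T\|_{\mathcal A_r,\mathbb R}$ of [7]. We abbreviate
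$$G_r(T)=g(T,\mathcal{CON}_r),\qquad D_r(T)=g(T,\mathcal D_r)=\max\sum_kp_T(v_k)^2 .$$
Both are zero if $r=0$ or $V=0$. The price of symmetry is
$$\Gamma_d(\mathcal A_r)=\sup_n\ \sup_{0\ne T\in S^d(\mathbb R^n)}\frac{g(T,\mathcal A_r)}{g(T,\mathcal A_r\cap S^d(\mathbb R^n))}.$$
In the denominator, only the approximating tensor is required to be symmetric. Its individual terms need not be.

## 3. Completely orthogonal approximations

The first lemma allows us to project a completely orthogonal family onto a subspace.

**Lemma 3.1.** *Let $T\in S^d(W)$ and $q\le\dim W$. If $U_1,\dots,U_d:\mathbb R^q\to W$ are linear contractions, then $\sum_{k=1}^qT(U_1e_k,\dots,U_de_k)^2\le G_q(T)$.*

*Proof.* The sum is convex in each $U_j$ separately. Each contraction is a convex combination of isometries, because each singular value is an average of $1$ and $-1$. For isometries the inequality is the definition of $G_q$. ∎

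The second lemma bounds the first variation at an optimum.

**Lemma 3.2.** *Let $(u_{kj})$ attain $G=G_r(T)$, and put $t_k=T(u_{k1},\dots,u_{kd})$. There is a matrix $H\succeq0$ with $\operatorname{tr}H\le dG$ such that, for all $x$,*
$$\sum_{j,k}t_k\langle u_{kj},x\rangle\,T(u_{k1},\dots,u_{k,j-1},x,u_{k,j+1},\dots,u_{kd})\le\langle Hx,x\rangle .$$

*Proof.* Let $H_j$ be the matrix of the bilinear form
$$(y,z)\mapsto\sum_kt_k\langle u_{kj},z\rangle T(u_{k1},\dots,y,\dots,u_{kd}),$$
with $y$ in position $j$. For an orthogonal matrix $O$, Cauchy–Schwarz and optimality give
$$\operatorname{tr}(O^{\mathsf T}H_j)=\sum_kt_kT(u_{k1},\dots,Ou_{kj},\dots,u_{kd})\le G .$$
So $H_j$ has nuclear norm at most $G$. Take $H$ to be the matrix absolute value of the symmetric part of $\sum_jH_j$. ∎

## 4. The price of symmetric approximations

We use Banach's theorem for several different inner products.

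**Theorem 4.1** ([1]). *Every symmetric multilinear form $T$ on a Euclidean space satisfies $\|T\|_\sigma=\max_{|y|=1}|p_T(y)|$.*

In particular $g(T,\mathcal A_r)\le r\|T\|_\sigma^2=rD_1(T)$, so
$$1\le\Gamma_d(\mathcal A_r)\le r.\tag{4.1}$$
Table 1 lists the results of this section.

**Table 1.** The price of symmetry for real tensors, $d\ge3$, $r\ge2$.

| Class | Price $\Gamma_d$ | Theorem |
|---|---|---|
| $\mathcal{CON}_r$ | between $c\min(r,d)$ and $C\min(r,d)$ | 4.9 |
| $\mathcal{PCON}_{r,P}$, $P$ a proper subset | between $\max(c\min(r,d),\,r/d^2)$ and $r$ | 4.10 |
| $\mathcal{SON}_r$ and $\mathcal{ON}_r$, $d\ge2r-1$ | between $cr$ and $r$ | 4.10 |
| $\mathcal{ON}_r$ and $\mathcal{PCON}_{r,P}$, $r$ and $P$ fixed | tends to $r$ as $d\to\infty$ | 4.10 |
| all four | greater than $1$ | 4.11 |

### 4.1. Symmetric tensors with orthogonal decompositions

Two elementary facts are used repeatedly. Contracting some modes of a symmetric tensor with any linear functional leaves a symmetric tensor. Also, a symmetric tensor of the form $X\otimes w$ is a multiple of a tensor power of $w$, since it vanishes whenever one argument is orthogonal to $w$.

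**Proposition 4.2.**

(a) ([7]) *For every nonempty $P$, $\mathcal{PCON}_{r,P}\cap S^d(V)=\mathcal D_r$. In particular, $\mathcal{CON}_r\cap S^d(V)=\mathcal D_r$.*

(b) *If $d\ge2r-1$, then $\mathcal{ON}_r\cap S^d(V)=\mathcal{SON}_r\cap S^d(V)=\mathcal D_r$.*

The case $r=2$ of (b) is [7, Theorem 4.5].

*Proof.* Part (a) follows from [7, Proposition 4.3]. It states that, for $d\ge3$, a shortest decomposition of a symmetric tensor with orthogonal factors in one given mode has symmetric terms.

For (b), let $Y=\sum_{k=1}^q\sigma_k\bigotimes_jv_{kj}$ be symmetric, with $1\le q\le r$ nonzero, pairwise orthogonal terms. For a set $J$ of modes, let $E_J\subseteq\mathbb R^q$ consist of the vectors
$$\Big(\varphi\big(\textstyle\bigotimes_{j\in J}v_{kj}\big)\Big)_{k\le q},\qquad\varphi\text{ a linear functional}.$$
Thus $E_\emptyset$ is spanned by the all-ones vector. For $j\notin J$, the space $E_{J\cup\{j\}}$ is spanned by coordinatewise products of elements of $E_J$ and $E_{\{j\}}$.

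Rescale the factors so that each $E_{\{j\}}$ contains the all-ones vector. Then $E_J$ increases with $J$. Starting from the empty set, add one mode at a time for as long as this can increase the dimension. We obtain $J$ with $|J|\le r-1$ such that $E_J$ is stable under multiplication by $E_{\{j\}}$ for every $j\notin J$.

Call $k$ and $l$ equivalent if $v_{kj}=v_{lj}$ for all $j\notin J$. The spaces $E_{\{j\}}$, $j\notin J$, separate the classes, so the algebra they generate contains the indicator of each class $K$. Hence $E_J$ is stable under multiplication by these indicators. Put
$$X_K=\sum_{k\in K}\sigma_k\bigotimes_{j\in J}v_{kj}.$$
If $X_K\ne0$, stability gives a functional equal to $1$ on $X_K$ and to $0$ on every other $X_{K'}$. Contracting $Y$ with it shows that $\bigotimes_{j\notin J}v_{kj}$ is symmetric for $k\in K$. This tensor is therefore a multiple of some $w^{\otimes m}$, where $m=d-|J|\ge r$.

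Merge classes with parallel vectors $w$, and discard zero sums. This gives
$$Y=\sum_{i=1}^sX_i\otimes w_i^{\otimes m},\qquad s\le r,$$
with pairwise nonparallel $w_i$. The summands are pairwise orthogonal, since they are sums of disjoint sets of the original terms.

As $m-1\ge s-1$, for each $i$ some product of $m-1$ linear forms vanishes at every $w_l$ with $l\ne i$ and not at $w_i$. Contracting with it shows that $X_i\otimes w_i$ is symmetric. So the $i$th summand is a nonzero multiple of $w_i^{\otimes d}$. Orthogonality of the summands now gives $w_i\perp w_l$ for $i\ne l$. ∎

### 4.2. Refinements of Banach's theorem

The aim of this section is Lemma 4.6, which controls the change in $T(u_1,\dots,u_d)$ when one direction is projected out. We begin with a weighted form of Theorem 4.1.

**Lemma 4.3.** *Let $S$ be a symmetric form of order $m\ge2$. Suppose that $B\succeq0$ and $p_S(y)^2\le\langle By,y\rangle$ for all unit $y$. If $|v_j|\le1$ for all $j$, then*
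$$S(v_1,\dots,v_m)^2\le\frac1m\sum_j\langle Bv_j,v_j\rangle .$$

*Proof.* Let $\lambda$ exceed the right side, and put $A=((m-1)I+B/\lambda)/m$. By the AM–GM inequality,
$$p_S(y)^2\le\langle By,y\rangle|y|^{2m-2}\le\lambda\langle Ay,y\rangle^m$$
for all $y$. Theorem 4.1 for the inner product defined by $A$ gives $S(v_1,\dots,v_m)^2\le\lambda\prod_j\langle Av_j,v_j\rangle$. The factors in this product have mean at most $1$, so the product is at most $1$. ∎

From now on, products of vectors are taken in the symmetric algebra. A symmetric form of order $m$ acts linearly on elements of degree $m$, by $S(v_1\cdots v_m)=S(v_1,\dots,v_m)$. For such an element $\Pi$, put
$$\nu(\Pi)=\max\{|S(\Pi)|:\|S\|_\sigma\le1\}.$$
Contraction with $\Pi$ multiplies the spectral norm by at most $\nu(\Pi)$. Therefore
$$\nu(\Pi\Pi')\le\nu(\Pi)\nu(\Pi').\tag{4.2}$$
In particular, unit factors may be discarded when bounding $\nu$ from above.

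**Lemma 4.4.** *If $a,b,x$ are orthonormal and $N\ge0$, then $\nu(xa^Nb^N)^2\le C/(N+1)$.*

*Proof.* Let $m=2N+1$ and $\|S\|_\sigma\le1$. Extend $p=p_S$ to complex vectors, and write $z\cdot z$ for the bilinear square. We first recall the classical bound by the Lie norm:
$$|p(z)|\le\Big(|z|^2+\sqrt{|z|^4-|z\cdot z|^2}\Big)^{m/2}.\tag{4.3}$$
Up to a phase, $z=\xi g+i\eta h$ with $g,h$ real orthonormal and $\xi\ge\eta\ge0$. The polynomial
$$w\mapsto p\Big(\frac{1+w}2\,g+i\,\frac{1-w}2\,h\Big)$$
has modulus at most $1$ on the unit circle, where its argument is a phase times a real unit vector. The maximum principle at $w=(\xi-\eta)/(\xi+\eta)$ gives $|p(z)|\le(\xi+\eta)^m$, which is (4.3).

Now take $z=a+e^{i\phi}b+m^{-1/2}e^{i\psi}x$. Then $|z|^2=2+1/m\le3$ and $|z\cdot z|^2\ge4\cos^2\phi-4/m$. Using $\sqrt{1-s}\le1-s/2$ in (4.3), we get
$$|p(z)|\le\Big(2|z|^2\big(1-|z\cdot z|^2/36\big)\Big)^{m/2}\le C2^me^{-m\cos^2\phi/18}.$$
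The mean of the right side over $\phi$ is at most $C2^m/\sqrt m$. The coefficient of $e^{iN\phi}e^{i\psi}$ in $p(z)$ is $\sqrt m\binom{2N}NS(xa^Nb^N)$. Since $\sqrt m\binom{2N}N\ge c2^m$, the lemma follows. ∎

The next result extends this estimate to pairs that lie in different planes.

**Proposition 4.5.** *For all unit vectors $x,u_1,v_1,\dots,u_N,v_N$,*
$$\nu\Big(x\prod_iu_iv_i\Big)^2\le C\,\frac{1+\sum_i\big(\langle x,u_i\rangle^2+\langle x,v_i\rangle^2\big)}{1+\sum_i|u_i\wedge v_i|^2}.$$

*Proof. Step 1: reduction to orthonormal pairs.* Put $\beta_i=1-|\langle u_i,v_i\rangle|$, so that $\beta_i\ge|u_i\wedge v_i|^2/2$. After a change of sign, write
$$u_i=g_i\cos\phi_i+h_i\sin\phi_i,\qquad v_i=g_i\cos\phi_i-h_i\sin\phi_i,$$
with $g_i,h_i$ orthonormal and $0\le\phi_i\le\pi/4$. Then $\beta_i=2\sin^2\phi_i$. With $a_i,b_i=(g_i\pm h_i)/\sqrt2$ and $\varepsilon_i=\langle x,a_i\rangle^2+\langle x,b_i\rangle^2$, we have
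$$u_iv_i=(1-\beta_i)g_i^2+\beta_ia_ib_i,\qquad\beta_i\varepsilon_i\le\langle x,u_i\rangle^2+\langle x,v_i\rangle^2.\tag{4.4}$$

Let a random set $J$ contain each $i$ independently with probability $\beta_i$, and put $\mu=\sum_i\beta_i$. Expanding the product and using convexity gives
$$\nu\Big(x\prod_iu_iv_i\Big)^2\le\mathbb E\,\nu\Big(x\prod_{i\in J}a_ib_i\Big)^2.\tag{4.5}$$
We also have
$$\mathbb E\frac1{1+|J|}=\int_0^1\mathbb E\,t^{|J|}\,dt\le\int_0^1e^{-\mu(1-t)}dt\le\frac2{1+\mu}.\tag{4.6}$$

*Step 2: a repeated pair.* Let $y,z$ be unit vectors with $\langle y,z\rangle^2\le3/4$, and let $M\ge1$. The component of $x$ in their plane has squared norm at most $C(\langle x,y\rangle^2+\langle x,z\rangle^2)$. To the component orthogonal to the plane, apply (4.5), Lemma 4.4 and (4.6). This yields
$$\nu(xy^Mz^M)^2\le C_0\big(1/M+\langle x,y\rangle^2+\langle x,z\rangle^2\big)\tag{4.7}$$
for an absolute constant $C_0$.

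*Step 3: arbitrary orthonormal pairs.* Fix $\varepsilon\ge0$. Let $\gamma_N$ be the supremum of $\nu(x\prod_{i\le N}a_ib_i)^2$ over unit $x$ and orthonormal pairs $(a_i,b_i)$ with every $\varepsilon_i\le\varepsilon$, in any dimension. We claim that
$$\gamma_N\le K(1/N+\varepsilon),\qquad K=\max(10,60C_0).\tag{4.8}$$

For $N<10$ this follows from $\gamma_N\le1$. For $N\ge10$, put $M=2\lfloor N/10\rfloor$, so that $N/10\le M\le N/5$. Write the product of the pairs as $\Pi_1\Pi_2\Pi_3$, where $\Pi_1$ and $\Pi_2$ each consist of $M/2$ pairs. For all unit $y,z$,
$$\nu(xy^Mz^M\Pi_3)^2\le C_0\big(1/M+\langle x,y\rangle^2+\langle x,z\rangle^2\big)+\tfrac43\gamma_{N-M}\langle y,z\rangle^2 .$$
Indeed, if $\langle y,z\rangle^2\le3/4$, discard $\Pi_3$ and use (4.7). Otherwise discard $y^Mz^M$.

Fix $S$ of order $2N+1$ with $\|S\|_\sigma\le1$. On the unit sphere, the right side above is a positive semidefinite quadratic form in each of $y$ and $z$. Apply Lemma 4.3 in $z$, at the $M$ factors of $\Pi_2$. The mean of $\langle y,\cdot\rangle^2$ over these factors is at most $1/2$, and the mean of $\langle x,\cdot\rangle^2$ is at most $\varepsilon/2$. Then apply Lemma 4.3 in $y$, at the factors of $\Pi_1$. We obtain
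$$\gamma_N\le C_0(1/M+\varepsilon)+\tfrac23\gamma_{N-M}.$$
By induction this is at most $(10C_0+\frac56K)(1/N+\varepsilon)$, which proves (4.8).

Given any $N\ge1$ orthonormal pairs, keep the $\lceil N/2\rceil$ pairs with the smallest $\varepsilon_i$. Each of these has $\varepsilon_i\le\frac2N\sum_l\varepsilon_l$. So (4.8) gives
$$\nu\Big(x\prod_{i\le N}a_ib_i\Big)^2\le C\,\frac{1+\sum_i\varepsilon_i}{1+N},\tag{4.9}$$
and this also holds for $N=0$.

*Step 4: conclusion.* Insert (4.9) into (4.5). Conditioning on $i\in J$ can only increase $|J|$ in distribution, so
$$\mathbb E\frac{\mathbf 1_{i\in J}}{1+|J|}\le\beta_i\,\mathbb E\frac1{1+|J|}.$$
By (4.6), the resulting bound is $C(1+\sum_i\beta_i\varepsilon_i)/(1+\mu)$. Now use (4.4) and $\mu\ge\frac12\sum_i|u_i\wedge v_i|^2$. ∎

For unit vectors $u_1,\dots,u_d$ and $x$, define
$$R=\frac1d\sum_ju_ju_j^{\mathsf T},\qquad\Delta=1+d(1-\operatorname{tr}R^2),\qquad\rho=\langle Rx,x\rangle,\qquad\kappa=\frac{d^2\rho}\Delta.\tag{4.10}$$
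The matrix $R$ has trace $1$ and rank at most $d$, so $1\le\Delta\le d$. The number $\Delta$ measures how far the $u_j$ are from being parallel. The next lemma shows that a term with large $\Delta$ is less sensitive to projection.

**Lemma 4.6.** *Let $T\in S^d(V)$ and $B\succeq0$ satisfy $p_T(y)^2\le\langle By,y\rangle$ for all unit $y$. With the notation (4.10), put $c_j=\langle u_j,x\rangle$ and*
$$f(\tau)=T(u_1-\tau c_1x,\dots,u_d-\tau c_dx),\qquad\lambda=\operatorname{tr}(BR)+\frac{\langle Bx,x\rangle}d .$$
*Then*
$$|f(1)-f(0)-f'(0)|\le C\min(\kappa,d)\sqrt\lambda .$$

*Proof.* By continuity we may assume that $B$ is positive definite. Note that
$$\sum_jc_j^2=d\rho\le\min(\kappa,d),\qquad\Big(\sum_j|c_j|\Big)^2\le d^2\rho=\kappa\Delta\le d^2.\tag{4.11}$$
Introduce the inner product
$$\langle y,z\rangle_*=\langle y,z\rangle+\frac{\langle By,z\rangle}{d\lambda}.$$
By the binomial theorem, $p_T(y)^2\le\langle By,y\rangle|y|^{2d-2}\le\lambda|y|_*^{2d}$. Hence $T$ has spectral norm at most $\sqrt\lambda$ for this inner product. Also $1\le|x|_*^2\le2$.

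Let $v_j=u_j-\tau c_jx$, where either $\tau=0$, or $0\le\tau\le1$ and $\kappa\le1/100$. In both cases $\tau^2\sum_jc_j^2\le1/100$ and $0.99\le|v_j|^2\le1$. Moreover
$$\sum_j\langle Bv_j,v_j\rangle\le2d\operatorname{tr}(BR)+2\langle Bx,x\rangle=2d\lambda .$$
It follows that $0.99\le|v_j|_*^2\le3$, and that the product of the $|v_j|_*^2$ over any set of indices is at most $e^2$. Cauchy–Schwarz for $B$ gives
$$\sum_j\langle x,v_j\rangle_*^2\le2\sum_jc_j^2+\frac{2\langle Bx,x\rangle}{(d\lambda)^2}\sum_j\langle Bv_j,v_j\rangle\le2\kappa+4.\tag{4.12}$$

We next pair the factors. We have $\sum_{i<j}|u_i\wedge u_j|^2=d(\Delta-1)/2$, and a uniformly random maximal matching of $\{1,\dots,d\}$ contains each pair with probability at least $1/d$. So for some matching, the sum of $|u_i\wedge u_j|^2$ over its pairs is at least $(\Delta-1)/2$. Also
$$|v_i\wedge v_j|_*\ge|v_i\wedge v_j|\ge|u_i\wedge u_j|-\tau|c_i|-\tau|c_j|.$$
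Normalize $x$ and the $v_j$ for the new inner product. The squared sines of the angles of the matched pairs then have sum at least $\frac19\big(\frac{\Delta-1}4-\frac1{50}\big)$.

Given one or two indices, remove the pairs containing them. Split the remaining pairs into two groups whose sums of squared sines differ by at most $1$. For each group, one plus this sum is at least $c\Delta$. Apply Proposition 4.5 in the new inner product to one group, or to both groups using (4.2). With (4.12), this gives
$$\Big|T\Big(x\prod_{l\ne j}v_l\Big)\Big|\le C\sqrt\lambda\,\min\Big(1,\sqrt{\frac{1+\kappa}\Delta}\Big),\qquad\Big|T\Big(x^2\prod_{l\ne i,j}v_l\Big)\Big|\le C\sqrt\lambda\,\frac{1+\kappa}\Delta.\tag{4.13}$$

If $\kappa\le1/100$, then (4.11) and (4.13) give $|f''(\tau)|\le C\kappa\sqrt\lambda$ on $[0,1]$, and Taylor's theorem finishes the proof.

If $\kappa>1/100$, we bound the three terms separately. The same two estimates at $\tau=0$ give $|f'(0)|\le C\min(\kappa,d)\sqrt\lambda$. Lemma 4.3 gives $f(0)^2\le\lambda$ and
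$$f(1)^2\le2\operatorname{tr}(BR)+2\rho\langle Bx,x\rangle\le2\lambda\big(1+\min(\kappa,d)\big).$$
Since $\min(\kappa,d)>1/100$, each term satisfies the required bound. ∎

### 4.3. Main results

#### 4.3.1. $\mathcal{CON}_r$ approximations

The upper bound is proved by selecting one symmetric term at a time. The selected vector is not required to maximize $|p_T|$. Its value is compared with the gain lost by passing to its orthogonal complement.

**Proposition 4.7.** *For every $T\in S^d(V)$ with $V\ne0$, and every $r\ge1$, there is a unit vector $x$ such that*
$$G_r(T)\le Cd\,p_T(x)^2+G_{r-1}(T|_{x^\perp}).$$

*Proof.* Assume $T\ne0$. Fix a family $(u_{kj})$ of $q\le\min(r,\dim V)$ terms attaining $G=G_r(T)>0$. Let $t_k$ and $H$ be as in Lemma 3.2. For a unit vector $x$, let $R_k,\Delta_k,\rho_k(x),\kappa_k(x)$ and $f_k$ be the quantities of (4.10) and Lemma 4.6 for the $k$th term. Complete orthogonality gives
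$$\sum_kR_k\preceq I,\qquad\sum_k\rho_k(x)\le1.\tag{4.14}$$
Put
$$E_k(x)=|f_k(1)-f_k(0)-f_k'(0)|,\qquad\mathcal L(x)=G-G_{r-1}(T|_{x^\perp}).$$

*Step 1: a bound for the loss.* By $f_k(1)^2\ge2t_kf_k(1)-t_k^2$ and Lemma 3.2,
$$\sum_kf_k(1)^2\ge G-2\langle Hx,x\rangle-2\sum_k|t_k|E_k(x).$$
The numbers $f_k(1)$ are the values of $T$ on the family projected onto $x^\perp$. Drop the one of smallest modulus and apply Lemma 3.1 to the other $q-1$. This gives $G_{r-1}(T|_{x^\perp})\ge(1-1/q)\sum_kf_k(1)^2$. Therefore
$$\mathcal L(x)\le\frac Gq+2\langle Hx,x\rangle+2\sum_k|t_k|E_k(x).\tag{4.15}$$

*Step 2: weights.* A *weight* is a function on the unit sphere, together with a representation
$$W(y)=\alpha+\langle Ay,y\rangle+\sum_k\beta_k\,\rho_k(y)\big(1-\rho_k(y)\big),\qquad\alpha,\beta_k\ge0,\quad A\succeq0 .$$
Its *cost* is
$$[W]=q\alpha+\operatorname{tr}A+\sum_k\beta_k\Delta_k/d .$$
The cost is additive and positively homogeneous.

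Suppose that $W\ge p_T^2$ on the sphere. Define
$$B_k=\alpha I+A+\beta_k(I-R_k)+\sum_{l\ne k}\beta_lR_l,\qquad w_k=\operatorname{tr}(B_kR_k).$$
Then $B_k\succeq0$ and $p_T(y)^2\le W(y)\le\langle B_ky,y\rangle$ for unit $y$. Lemma 4.3 gives $t_k^2\le w_k$. By (4.14), $\sum_{k\ne l}\operatorname{tr}(R_lR_k)\le1-\operatorname{tr}R_l^2$. Hence
$$G\le\sum_kw_k\le q\alpha+\operatorname{tr}A+2\sum_k\beta_k(1-\operatorname{tr}R_k^2)\le2[W].\tag{4.16}$$
In the same way, $\sum_{k\ne l}\rho_k(x)\le1-\rho_l(x)$ gives
$$\sum_k\rho_k(x)\langle B_kx,x\rangle\le2W(x).\tag{4.17}$$

*Step 3: a weight above $p_T^2$ yields a weight above $\mathcal L$.* Lemma 4.6 and $t_k^2\le w_k$ give
$$|t_k|E_k(x)\le C\min(\kappa_k(x),d)\Big(w_k+\frac{\langle B_kx,x\rangle}d\Big).$$
Considering the cases $\rho_k\le1/2$ and $\rho_k>1/2$, we see that
$$\min(\kappa_k,d)\le W_k:=\frac{2d^2}{\Delta_k}\rho_k(1-\rho_k)+2d\rho_k .$$
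The function $W_k$ is a weight of cost $4d$. We also have $\min(\kappa_k,d)\le d^2\rho_k$. Use the first bound on the term $w_k$, and use the second, with (4.17), on the other term. Then (4.15) becomes
$$\mathcal L(x)\le\widetilde W(x):=\frac Gq+2\langle Hx,x\rangle+C\sum_kw_kW_k(x)+Cd\,W(x).$$
This is a weight. By (4.16) and $\operatorname{tr}H\le dG$, it satisfies $[\widetilde W]\le C_1d\,[W]$ for an absolute constant $C_1$.

*Step 4: conclusion.* Suppose that $\mathcal L(x)>2C_1d\,p_T(x)^2$ for every unit $x$. Then each weight $W\ge p_T^2$ produces a weight $\widetilde W/(2C_1d)\ge p_T^2$ of at most half its cost. Starting from a constant weight and iterating, we obtain weights above $p_T^2$ of arbitrarily small cost. This contradicts (4.16), because $G>0$. ∎

For the lower bound we place narrow peaks, of Fejér type, in directions that are slightly nonorthogonal. An orthonormal family can come close to only a few of them. Two orthonormal families, used in alternate modes, can lie on opposite sides of every peak.

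**Lemma 4.8.** *Let $r\ge2$ and $0<\delta\le\min(1/r,1/4)$. There is $T\in S^d(\mathbb R^{r+1})$ with the following properties.*

(a) *For each nonempty $P$, there is a $P$-partially orthogonal family of $r$ terms with unit factors, on each of which $T$ is at least $(1-\delta)^{|P|/2}-16r/d^2$.*

(b) *For every $s$,*
$$\sqrt{D_s(T)}\le1+\frac C{(d\delta)^2}+\frac{16r\sqrt{r+1}}{d^2}.$$

*Proof.* Fix a unit vector $e_0$. Since $r\delta\le1$, there are unit vectors $m_1,\dots,m_r\perp e_0$ with
$$\langle m_k,m_l\rangle=-\frac\delta{1-\delta}\qquad(k\ne l).$$
For each choice of sign, the vectors $a_k^\pm=\sqrt{1-\delta}\,m_k\pm\sqrt\delta\,e_0$, $k\le r$, are orthonormal.

Let $\tau$ be a random variable with density $1-|\tau|$ on $[-1,1]$. Put
$$q_k(y)=\mathbb E(\xi+i\tau\eta)^d,\qquad\xi=\langle y,m_k\rangle,\quad\eta=|y-\xi m_k|.$$
The odd moments of $\tau$ vanish, so $q_k$ is a real homogeneous polynomial of degree $d$. Let $T_k$ be its symmetric tensor, and let $T=\sum_kT_k$. Two integrations by parts give
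$$q_k(y)=-\frac{(\xi+i\eta)^{d+2}-2\xi^{d+2}+(\xi-i\eta)^{d+2}}{(d+1)(d+2)\eta^2}.$$
If the unit vector $y$ makes an angle $\theta$ with the line $\mathbb Rm_k$, it follows that
$$|q_k(y)|\le\min\Big(1,\frac4{d^2\sin^2\theta}\Big).\tag{4.18}$$
In particular, $|q_k(y)|\le16/d^2$ when $\theta\ge\pi/6$.

(a) Let the $k$th term have factors $a_k^+$ and $a_k^-$ alternately in the modes of $P$, and $m_k$ in the other modes. These factors lie in the plane $V_k=\operatorname{span}(m_k,e_0)$, on which
$$q_k(y)=\mathbb E\big(\langle y,m_k\rangle+i\tau\langle y,e_0\rangle\big)^d .$$
Write $|P|=2h+\iota$ with $\iota\in\{0,1\}$. The value of $T_k$ on the $k$th term is
$$(1-\delta)^{\iota/2}\,\mathbb E(1-\delta+\tau^2\delta)^h\ge(1-\delta)^{|P|/2}.$$
For $l\ne k$, every unit $y\in V_k$ satisfies $|\langle y,m_l\rangle|\le1/3$. So $\|T_l|_{V_k}\|_\sigma\le16/d^2$, by (4.18) and Theorem 4.1. This proves (a).

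(b) Consider an orthonormal family, which has at most $r+1$ members. Call a member *close to $k$* if its angle with $\mathbb Rm_k$ is less than $\pi/6$. Each member is close to at most one index, and at most one member is close to each index. After relabelling and changing signs, the close members are $v_1,\dots,v_h$, where $v_k$ makes an angle $\theta_k$ with $m_k$ and $\theta_1\le\dots\le\theta_h<\pi/6$. For $2\le\ell\le h$,
$$\ell\theta_\ell\ge\Big|\sum_{k\le\ell}v_k\Big|-\Big|\sum_{k\le\ell}m_k\Big|\ge\sqrt\ell\Big(1-\sqrt{1-(\ell-1)\delta}\Big)\ge\frac{\sqrt\ell\,(\ell-1)\delta}2 .$$
Thus $\theta_\ell\ge\delta\sqrt\ell/4$, and (4.18) gives $|q_\ell(v_\ell)|\le256/(d^2\delta^2\ell)$. So the vector $(q_\ell(v_\ell))_{\ell\le h}$ has Euclidean norm at most $1+C/(d\delta)^2$. At each member of the family, the remaining polynomials $q_k$ contribute at most $16r/d^2$ in total. The triangle inequality proves (b). ∎

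**Theorem 4.9.** *There are absolute constants $c,C>0$ such that, for real tensors and all $d\ge3$ and $r\ge1$,*
$$c\min(r,d)\le\Gamma_d(\mathcal{CON}_r)\le C\min(r,d).$$

*Proof.* By Proposition 4.2(a), the price is the supremum of $G_r(T)/D_r(T)$.

For every unit $x$ we have $D_r(T)\ge p_T(x)^2+D_{r-1}(T|_{x^\perp})$. Proposition 4.7 and induction on $r$ therefore give $G_r(T)\le Cd\,D_r(T)$, with the constant of that proposition. Together with (4.1), this proves the upper bound.

For the lower bound, (4.1) allows us to assume $r\ge2$ and $d\ge100$. Apply Lemma 4.8 with $r'=\min(r,d)$ in place of $r$, with $\delta=1/d$, and with $P=\{1,\dots,d\}$. Each value in (a) is at least $1/2-16/d\ge1/3$, so $G_r(T)\ge r'/9$. Part (b) gives $D_r(T)\le C$. ∎

#### 4.3.2. $\mathcal{PCON}_{r,P}$, $\mathcal{SON}_r$ and $\mathcal{ON}_r$ approximations

**Theorem 4.10.** *For real tensors, $d\ge3$ and $r\ge2$, the following hold.*

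(a) *If $P$ is a nonempty proper subset of $\{1,\dots,d\}$, then*
$$\max\big(c\min(r,d),\,r/d^2\big)\le\Gamma_d(\mathcal{PCON}_{r,P})\le r.$$

(b) *If $d\ge2r-1$, then $\Gamma_d(\mathcal{SON}_r)$ and $\Gamma_d(\mathcal{ON}_r)$ lie between $cr$ and $r$.*

(c) *Fix $r$, and let $P_d\subseteq\{1,\dots,d\}$ be nonempty with $|P_d|=o(d)$. Then*
$$\lim_{d\to\infty}\Gamma_d(\mathcal{PCON}_{r,P_d})=\lim_{d\to\infty}\Gamma_d(\mathcal{ON}_r)=r .$$

*Proof.* The upper bounds are (4.1). By Proposition 4.2, the best symmetric gain is $D_r(T)$ in (a) and (b), and in (c) for large $d$. Every class contains $\mathcal{CON}_r$, so Theorem 4.9 gives (b) and the first lower bound in (a).

For the second lower bound in (a), take
$$p_T(y)=d\,y_0\sum_{k=1}^ry_k^{d-1}$$
on $\mathbb R^{r+1}$. Let the $k$th term have $e_0$ in one fixed mode outside $P$, and $e_k$ in all other modes. These $r$ terms are $P$-partially orthogonal, and $T$ equals $1$ on each. On the other hand, $|p_T(y)|\le d|y_0|$ for unit $y$, because $d-1\ge2$. Bessel's inequality gives $D_r(T)\le d^2$.

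For (c), apply Lemma 4.8 with $\delta=(d|P_d|)^{-1/2}$. Then $|P_d|\delta\to0$ and $d\delta\to\infty$. The partially orthogonal gain is at least $r-o(1)$, while $D_r(T)\le1+o(1)$. The same tensors serve for $\mathcal{ON}_r$, which contains $\mathcal{PCON}_{r,P_d}$. ∎

#### 4.3.3. Nonexistence of symmetric optimizers at every order and rank

The preceding lower bounds give no information for small $r$ and $d$. The next theorem includes those cases.

**Theorem 4.11.** *Let $d\ge3$, $r\ge2$ and $n\ge r+2$. There is a nonempty open set of tensors $T\in S^d(\mathbb R^n)$ such that*
$$\operatorname{dist}(T,\mathcal{CON}_r)<\operatorname{dist}\big(T,\mathcal{ON}_r\cap S^d(\mathbb R^n)\big).$$
*For such $T$, no optimal approximation in $\mathcal{ON}_r$, $\mathcal{SON}_r$, $\mathcal{CON}_r$ or any $\mathcal{PCON}_{r,P}$ is symmetric.*

*Proof.* The last sentence follows from $\mathcal{CON}_r\subseteq\mathcal A_r\subseteq\mathcal{ON}_r$. Distances are continuous, so one example suffices. We first construct $T$ on $V=\mathbb R^{n-r+2}$ with $G_2(T)>D_2(T)$.

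*Step 1: two nearly orthogonal planes.* For small $\varepsilon\ge0$, let
$$f=\varepsilon e_2+\sqrt{1-\varepsilon^2}\,e_4,\qquad V_1=\operatorname{span}(e_1,e_2),\qquad V_2=\operatorname{span}(e_3,f).$$
Use these ordered orthonormal bases to define a complex coordinate $\zeta$ on each plane. On $V_k$, put
$$F_k(w_1,\dots,w_d)=\operatorname{Im}\big(\zeta(w_1)\cdots\zeta(w_d)\big).$$
A *node* is a unit vector of $V_1$ or $V_2$ whose coordinate $e^{i\theta}$ satisfies $\sin d\theta=\pm1$.

Write $y=y_0+y_1+y_2$, with $y_k\in V_k$ for $k=1,2$ and $y_0\perp V_1+V_2$. Let $Q_k$ be the orthogonal projection onto $V_k$, and define
$$p_\varepsilon(y)=\sum_{k=1}^2\Big(F_k(y_k,\dots,y_k)+d\,F_k(y_k,\dots,y_k,Q_ky_{3-k})\Big).$$
We have $Q_ky=y_k+Q_ky_{3-k}$ and $d\ge3$. So, locally in $y$, the polynomial $p_\varepsilon(y)$ differs from $p_{F_k}(Q_ky)$ by $O(|y_{3-k}|^2)$. Each node is therefore a critical point of $p_\varepsilon$ on the sphere, with value $\pm1$.

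For $\varepsilon=0$ we have $|p_0(y)|\le|y_1|^d+|y_2|^d\le1$ on the sphere, and $|p_0|=1$ only at the nodes. There the spherical Hessian of $|p_0|$ has eigenvalues $-d^2$ and $-d$. As $\varepsilon\to0$, the nodes move continuously and $p_\varepsilon\to p_0$ in $C^2$. For small $\varepsilon$, it follows that $|p_\varepsilon|$ is strictly geodesically concave on fixed small balls containing the nodes, and less than $1$ outside them.

Fix such an $\varepsilon>0$. Then $|p_\varepsilon|\le1$ on the sphere, with equality exactly at the nodes. Two nodes in different planes have inner product $\varepsilon\sin\theta\sin\theta'\ne0$. So orthogonal nodes must lie in the same plane.

*Step 2: a perturbation.* Put
$$h(y)=\sum_{k=1}^2\operatorname{Im}\big(\zeta(y_k)^{d-1}\overline{\zeta(y_k)}\big),$$
and let $T_\eta$ be the symmetric tensor of $p_\varepsilon+\eta h$. On the unit circle of either plane, this polynomial equals $\sin d\theta+\eta\sin(d-2)\theta$.

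The tensors $e_1^{\otimes(d-1)}\otimes e_2$ and $f\otimes e_3^{\otimes(d-1)}$ are completely orthogonal. The value of $T_\eta$ on each is $1/d$ times the derivative at $\theta=0$. Hence
$$G_2(T_\eta)\ge2\Big(1+\eta\,\frac{d-2}d\Big)^2.\tag{4.19}$$

Suppose that $D_2(T_\eta)$ is at least the right side of (4.19) along a sequence $\eta\downarrow0$. Pass to a subsequence along which maximizing orthonormal pairs converge to a pair $(v,w)$. Expanding the squares and using $p_\varepsilon^2\le1$, we find that $v$ and $w$ are nodes and that
$$p_\varepsilon(v)h(v)+p_\varepsilon(w)h(w)\ge2(d-2)/d>0 .$$
At a node, however, $p_\varepsilon h=\sin d\theta\,\sin(d-2)\theta=\cos2\theta$. Since $v$ and $w$ are orthogonal and lie in the same plane, these two values cancel. This is a contradiction.

Thus $T=T_\eta$ satisfies $G_2(T)>D_2(T)$ for small $\eta>0$. By Proposition 4.2(b), the theorem follows for $r=2$.

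*Step 3: higher rank.* Let $r\ge3$. Write $\mathbb R^n=V\oplus V^\perp$, let $g_1,\dots,g_{r-2}$ be an orthonormal basis of $V^\perp$, and put
$$T^{(L)}=T+L\sum_ig_i^{\otimes d}.$$
Then $\operatorname{dist}(T^{(L)},\mathcal{CON}_r)^2\le\|T\|^2-G_2(T)$. Suppose that, along a sequence $L\to\infty$, there are symmetric $Y_L\in\mathcal{ON}_r$ with
$$\|T^{(L)}-Y_L\|^2\le\|T\|^2-G_2(T).$$
Then $Y_L=L\sum_ig_i^{\otimes d}+O(1)$. Along a subsequence, $Y_L|_V$ converges to some $Z\in S^d(V)$, and
$$\|T-Z\|^2\le\|T\|^2-G_2(T)<\|T\|^2-D_2(T).$$
We reach a contradiction by showing that $Z\in\mathcal D_2$. Let $M_L$ be the $n\times n^{d-1}$ unfolding of $Y_L$, which has rank at most $r$. After passing to a further subsequence, one of two cases holds for all $L$.

*Case 1: $\operatorname{rank}M_L\le r-1$.* Take the rows corresponding to the $g_i$ and to $V$, and the columns corresponding to the $g_i^{\otimes(d-1)}$ and to $V^{\otimes(d-1)}$. This submatrix has the form
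$$\begin{pmatrix}LI_{r-2}+O(1)&O(1)\\O(1)&Y_L|_V\end{pmatrix}.$$
Its Schur complement $Y_L|_V+O(1/L)$ has rank at most $1$. So the unfolding of the symmetric tensor $Z$ has rank at most $1$, and $Z\in\mathcal D_1$.

*Case 2: $\operatorname{rank}M_L=r$.* By symmetry, the $r$ factors in each mode of an orthogonal decomposition of $Y_L$ are linearly independent. Contract with their dual functionals in the first mode, and separately in the second. Since $d\ge3$, this shows that all factors of each term are parallel. Thus $Y_L=\sum_{k\le r}\sigma_kv_k^{\otimes d}$ with orthonormal $v_k$.

The $|\sigma_k|$ are the nonzero singular values of $M_L$. In decreasing order, the first $r-2$ are $L+O(1)$ and the last two are $O(1)$. Let $Q$ be the orthogonal projection onto $V$. The identity $\sigma_kv_k=Y_L(\cdot,v_k,\dots,v_k)$ gives $\sigma_kQv_k=O(1)$. For $k\le r-2$, it follows that $Qv_k=O(1/L)$ and $\sigma_k(Qv_k)^{\otimes d}\to0$. Along a subsequence, these $r-2$ vectors converge to a basis of $V^\perp$, and the last two converge to orthonormal vectors in $V$. Hence $Z\in\mathcal D_2$.

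Both cases are impossible, so $T^{(L)}$ satisfies the required inequality for large $L$. ∎

## 5. Conclusions

For real symmetric tensors of order $d\ge3$, requiring a completely orthogonal approximation to be symmetric reduces the gain by a factor of order $\min(r,d)$ in the worst case. Under the other three notions, the factor $r$ supplied by Banach's theorem has the right order when $d\ge2r-1$. Under all four, symmetric optimizers fail to exist on an open set for every $r\ge2$ and $n\ge r+2$.

We have not determined the order of the price for $\mathcal{ON}_r$ and $\mathcal{SON}_r$ when $d<2r-1$, or its joint dependence on $r$, $d$ and $P$ for partial orthogonality when $r>d$. The ratios in this article compare gains. They do not determine the corresponding ratios of residual norms, and the complex case is not treated.

## References

[1] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math. **7** (1938), 36–44.

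[2] D. Carando and J. T. Rodríguez, *Symmetric multilinear forms on Hilbert spaces: where do they attain their norm?*, Linear Algebra Appl. (2019); arXiv:1810.09373.

[3] J. Chen and Y. Saad, *On the tensor SVD and the optimal low rank orthogonal approximation of tensors*, SIAM J. Matrix Anal. Appl. **30** (2009), 1709–1734.

[4] T. G. Kolda, *Orthogonal tensor decompositions*, SIAM J. Matrix Anal. Appl. **23** (2001), 243–255.

[5] J. Li, K. Usevich and P. Comon, *On approximate diagonalization of third order symmetric tensors by orthogonal transformations*, Linear Algebra Appl. (2019); arXiv:1804.01358.

[6] B. Lovitz and F. Petrov, *A generalization of Kruskal's theorem on tensor decomposition*, Forum Math. Sigma (2023); arXiv:2103.15633.

[7] O. Mickelin and S. Karaman, *Optimal orthogonal approximations to symmetric tensors cannot always be chosen symmetric*, arXiv:1906.06407 (2019).

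[8] D. Mirandola and G. Zémor, *Critical pairs for the product Singleton bound*, IEEE Trans. Inform. Theory **61** (2015), 4928–4937.
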